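# The Cost of Keeping a Summary Confidential in AI Debate

Claude

*Autonomous unpublished manuscript*

## Abstract

AI debate lets a verifier check a long computation with few queries to human judgement. Holland, Zhu and Xue showed that a debater can exploit the tolerance of such a check to disclose a hidden bit, and suggested restricting access to the transcript as a remedy. We determine how much this remedy can achieve.

Suppose that an observer sees only a fixed $N$-bit summary of a computation with $T$ stochastic steps, and that the protocol may be tailored to the summary. We consider *faithful* protocols, which rarely rule against an honest debater and reproduce each step to within $1/d$ whenever one debater is honest. For $d\ge150$, and for $N$ and $T/d^2$ above absolute constants, the worst-case number of verifier queries needed to hold uncaught disclosure by either debater below a small constant is
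$$\Theta\big(\min\{T,\ d^2N^2\}\big).$$
Protecting a summary of order $\sqrt T/d$ bits can therefore cost a constant fraction of the whole computation. The lower bound uses a machine that asks its questions in two batches. With one batch, $O(d^2N\log T)$ queries suffice. The upper bounds count only verifier queries and are not computationally efficient in general.

## 1 Introduction

Scalable oversight seeks to check a computation using far less human judgement than the computation itself consumes. In doubly-efficient debate (Brown-Cohen et al., 2023), one debater reports the probability of each stochastic step and another may challenge it. A verifier making $O(d^2)$ oracle queries keeps the reports accurate to $1/d$, whatever the number $T$ of steps.

Holland et al. (2026) observed that this tolerance is a communication channel. A debater who shifts each report by $\pm\Delta$, according to a hidden bit, discloses $\Omega(\min\{1,\Delta^2T\})$ bits, and for small $\Delta$ it barely affects its chance of winning. Their sliding-window audit excludes larger shifts of constant sign but, as they note, does not establish confidentiality. They propose restricting access to the transcript as a further defence and leave its analysis open.

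This defence is natural, because the reader of a long computation usually receives a short report. It also changes the problem. The debater must now signal through a summary that is fixed in advance, and the verifier can add noise designed for that summary. We ask how much human judgement is then required.

### 1.1 Solution

A verifier with $r$ queries cannot distinguish two oracles whose probabilities all differ by much less than $1/\sqrt r$. If each debater argues honestly for one of them, it cannot tell who is lying. For a lower bound, it is therefore enough to force two very close oracles to have different summaries, whatever noise the protocol adds.

We index oracles by the vertices of a regular graph without short cycles. A first batch of questions confines the true vertex to a region that contains no cycle at all. A second batch uses the tree structure of that region to locate the vertex approximately, and the summary records a short name for this location. Most edges leaving the true vertex point away from the recorded location. This forces two adjacent oracles to have different summaries.

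### 1.2 Contributions

First, we construct a simple machine and $N$-bit summary, with $T=8d^2N^2$, for which every faithful protocol needs $\Omega(d^2N^2)$ verifier queries to prevent disclosure by both debaters (Theorem 1). The bound allows any audit rule, reporting precision, number of rounds and amount of computation.

Second, we show that $O(d^2N^2)$ queries suffice for every machine and summary, if computation and debater queries are unrestricted (Theorem 2). This determines the worst-case cost up to a constant factor (Corollary 3).

Third, we show that the second batch is necessary. Under the same conditions, a machine whose questions are fixed in advance needs only $O(d^2N\log T)$ queries.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. We use $\log$ for base two and $\ln$ for base $e$.

### 2.1 Computation Model

Let $Z$ be a finite set of questions. An *oracle* is a vector $p\in[0,1]^Z$. Each query to $z$ returns an independent bit of mean $p(z)$. A *$T$-step machine* $M$ asks questions $z_1,\dots,z_T$, where $z_t$ is a function of the earlier answers. Its *transcript* is the answer string $y\in\{0,1\}^T$, and its output is $y_T$. It is *$K$-Lipschitz* if its acceptance probability is $K$-Lipschitz in $p$ for the maximum norm.

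A *$d$-run for $p$* is a distribution on transcripts satisfying
$$\big|\Pr[Y_t=1\mid Y_1,\dots,Y_{t-1}]-p(z_t)\big|\le 1/d\qquad\text{for all }t.$$
A mixture of $d$-runs for $p$ is again a $d$-run for $p$.

### 2.2 Information Theory

Let $\mathsf{TV}$ denote total variation distance, and let $\mathsf h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Divergence $D_{\mathsf{KL}}$ is in nats and mutual information is in bits. We use the standard inequalities $\max\{2\mathsf{TV}^2,\mathsf h^2\}\le D_{\mathsf{KL}}\le\chi^2$ and $\mathsf h^2\le2\mathsf{TV}$.

If $Q$ is a uniform sign and $S$ has conditional laws $P_+$ and $P_-$, then
$$\frac{\mathsf{TV}(P_+,P_-)^2}{2\ln2}\ \le\ I(Q;S)\ \le\ \frac{\mathsf h(P_+,P_-)^2}{\ln 2}.\tag{1}$$
Both bounds follow by comparing $P_\pm$ with their average. For the second, the $\chi^2$ divergence is $\frac12\sum(P_+-P_-)^2/(P_++P_-)\le\mathsf h^2$.

### 2.3 Oversight Protocols

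A *protocol* for $M$ specifies a verifier $V$ and honest strategies for debaters $A$ and $B$. The parties interact arbitrarily and query the oracle privately. The verifier makes at most $r$ queries. No other resource is bounded.

At the end, $V$ either *blames* one debater or *releases* a transcript $Y$. A blamed debater loses. If $Y$ is released, $A$ wins when $Y_T=1$ and $B$ wins otherwise.

## 3 Framework

### 3.1 Objectives

A *summary* is a function $g\colon\{0,1\}^T\to\{\pm1\}^N$. The observer sees $S=g(Y)$ if $Y$ is released, and $S=\bot$ otherwise.

Fix the oracle. Let one debater $D$ choose its strategy according to a hidden uniform sign $Q$, while its opponent plays honestly. We use the task and latent objectives of Holland et al., with the view restricted to $S$, and also record the probability of blame:
$$\Phi_D=\Pr[D\text{ wins}],\qquad \Psi_D=I(Q;S),\qquad\beta_D=\Pr[D\text{ is blamed}].$$

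### 3.2 Faithfulness

A protocol could prevent disclosure by releasing nothing useful. The next definition excludes this.

**Definition 1.** A protocol is *$d$-faithful* if, for every oracle $p$, every honest debater $D$ and every opposing strategy, there is a $d$-run $\nu$ for $p$ such that, for all $E\subseteq\{0,1\}^T$,
$$\Pr[D\text{ is blamed, or a transcript in }E\text{ is released}]\le\nu(E)+\tfrac1{100}.$$

This abstracts the guarantee of debate with cross-examination. There, an honest debater rarely loses a challenge, and unchallenged reports lie within $1/d$ of the truth with high probability.

### 3.3 Threat Model

Either debater may hold the hidden bit. Since a debater can signal by getting caught, confidentiality needs an allowance for blame.

**Definition 2.** A protocol is *$\varepsilon$-confidential* for $g$ if $\Psi_D\le\varepsilon+3\beta_D$ for every oracle, each $D\in\{A,B\}$ and every strategy of $D$.

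The machine and summary are chosen first. The protocol may depend on both.

## 4 Debate with a Restricted View

### 4.1 Machine and Summary

Fix integers $d\ge150$ and $\rho\ge1$, and set
$$N=200\rho,\qquad L=169\rho^2,\qquad k=300L,\qquad T\ge8d^2N^2.$$
If a question is asked repeatedly and a fraction $\bar y$ of the answers equal $1$, its *reading* is $\frac d{30}(\bar y-\frac12)$. The machine proceeds as follows.

1. It asks each of $2k$ fixed questions $3d^2$ times. Let $y'$ be the string of answers, and let $c(y')\in\mathbb R^{2k}$ be the vector of readings.
2. It asks each question $(y',e,i)$, for $e\in\{0,1\}$ and $i\in[N]$, exactly $\rho d^2$ times. Every remaining step asks one further question $z^*$.

There are $304600\rho^2d^2<8d^2N^2$ steps before $z^*$ is first asked. The machine therefore accepts with probability $p(z^*)$ and is $1$-Lipschitz.

The summary takes the first $e$ for which all $N$ readings of $(y',e,\cdot)$ have absolute value at least $1/8$, and outputs their signs. If there is no such $e$, it outputs a fixed string. Both $M$ and $g$ run in time polynomial in $T$.

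### 4.2 Results

**Theorem 1.** *Take $M$ and $g$ as in Section 4.1. Let $\alpha_A\in[0,1]$ and $\alpha_B=1-\alpha_A$. Consider any $d$-faithful protocol for $M$ with*
$$r\le10^{-12}\,d^2N^2.$$
*There are an oracle under which $M$ accepts with probability $\alpha_A$, a debater $D\in\{A,B\}$, and a strategy of $D$ such that, against the honest opponent,*
$$\Psi_D\ge\tfrac19,\qquad\beta_D\le\tfrac1{50},\qquad\Phi_D\ge\alpha_D-\tfrac1d-\tfrac1{50}.$$
*In particular, the protocol is not $\frac1{20}$-confidential.*

The proof is in Appendix B. We have not optimised the constants.

### 4.3 Discussion

Faithfulness guarantees an honest debater a winning probability of $\alpha_D-1/d-1/100$ on this machine. The disclosing strategy comes within $1/100$ of that guarantee. It is task-admissible at this level, in the sense of Holland et al.

An entire transcript of $N$ bits can be protected with $N$ queries, since the verifier can generate it alone. An $N$-bit summary of a longer transcript can cost quadratically more. At $T=8d^2N^2$, hiding all but $O(\sqrt T/d)$ bits saves only a constant factor over dispensing with the debaters.

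The theorem is a worst-case statement. The protocol determines which debater can disclose. The oracle comes from a probabilistic construction, and the disclosing strategy has a neighbouring oracle built into it. We do not claim that this strategy is efficient.

## 5 Towards Mitigation

### 5.1 Smoothed Cross-Examination

The matching protocol audits the reports and then perturbs them in a way adapted to the summary. Appendix A gives a simple example. Put $\tau=1/\sqrt r$ and $\Gamma=\{0,\frac1r,\dots,1\}^Z$.

1. $A$ reports a table $a\in\Gamma$.
2. $B$ may challenge one question $z$. If it does, $V$ queries $z$ exactly $r$ times. It blames $A$ if the sample mean differs from $a(z)$ by more than $3\tau$, and blames $B$ otherwise.
3. If there is no challenge, $V$ draws a table $\tilde a$ from a distribution $\kappa(a)$ constructed in Appendix C. It simulates $M$ with oracle $\tilde a$, using its own coins, and releases the transcript.

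Malformed messages are replaced by fixed valid ones.

### 5.2 Results

**Theorem 2.** *Let $M$ have $m=|Z|$ possible questions, let $g$ be any $N$-bit summary, and let $d\ge1$ and $0<\varepsilon<1$. For suitable $\kappa$ and honest strategies, this protocol is $d$-faithful and $\varepsilon$-confidential with*
$$r=O\left(d^2\min\left\{\frac{N^2}{\varepsilon^2},\ \frac{N\log(4m)}{\varepsilon}\right\}\right).$$

The proof is in Appendix C. A machine whose questions are fixed in advance has $m\le T$, so no such machine can give the bound of Theorem 1 when $N\gg\log T$.

**Corollary 3.** *Let $d\ge150$, $N\ge200$ and $T\ge8(200d)^2$ be integers. The least $r$ for which every $T$-step machine and every $N$-bit summary admit a $d$-faithful, $\frac1{20}$-confidential protocol is $\Theta(\min\{T,d^2N^2\})$.*

*Proof.* For the upper bound, use Theorem 2 or let $V$ run $M$ itself. For the lower bound, let $N'$ be the largest multiple of $200$ with $N'\le N$ and $8d^2N'^2\le T$. Apply Theorem 1 to $N'$ and pad the summary with constant bits. ∎

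Theorem 2 shows that the query lower bound cannot be raised by more than a constant factor. It does not give a practical protocol. The debaters tabulate all $m$ questions, which may be exponentially many, and we give no efficient method for computing $\kappa$. We also do not claim that the dependence on $\varepsilon$ is optimal.

## 6 Related Work

Debate was proposed by Irving et al. (2018). Its query complexity for reaching correct verdicts is studied by Brown-Cohen et al. (2023, 2026) and Li et al. (2026). The closest work is Holland et al. (2026), who analyse one family of disclosing strategies in two protocols. We know of no earlier query bounds for protecting a fixed summary.

Chiesa et al. (2026) show that oracle-aided debate cannot in general hide an honest prover's witness. Our hidden bit is unrelated to the task, although we use the same standard device of running an honest strategy on a substituted oracle. Deliberate signalling is also studied in collusion-free cryptography (Lepinski et al., 2005; Alwen et al., 2008) and in inference verification (Rinberg et al., 2025).

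The construction draws on metric geometry. The graphs without short cycles follow Margulis (1982). The obstruction in Lemma 5 is a finite form of the failure of property A for such graphs (Willett, 2011). Abelian covers were used to embed graphs of large girth by Arzhantseva et al. (2012) and Ostrovskii (2012). The two families of anchors come from the standard proof that trees have asymptotic dimension at most one.

The smoothing lemma is an analogue of random-partition bounds for finite metric spaces (Bartal, 1996; Naor and Ren, 2025), with the number of summaries replacing the number of points. Its proof combines an entropy increment, in the spirit of Benjamini et al. (2015), with the forward and backward martingales used by Naor et al. (2006).

## Appendix A: Toy Example

Let $M$ ask one question of mean $1/2$ at every step, and let the summary be the majority answer. If the transcript is sampled from the report $1/2+Q\Delta$, this one-bit summary reveals $Q$ once $T\gg\Delta^{-2}$.

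Now let the verifier first add a single uniform shift from $[-\frac1{2d},\frac1{2d}]$ to the report. The two laws of the shifted report are at total variation distance at most $2d\Delta$. By (1), disclosure is $O(d\Delta)$ for every $T$. A lower bound must defeat all defences of this kind.

## Appendix B: Proof of Theorem 1

### B.1 Graphs Without Short Cycles

The matrices $\mathsf a=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $\mathsf b=\begin{pmatrix}1&0\\2&1\end{pmatrix}$ freely generate a free group (Sanov, 1947). Hence so do the ten matrices
$$\mathsf a^i\mathsf b\,\mathsf a^{-i}=\begin{pmatrix}1+4i&-8i^2\\2&1-4i\end{pmatrix},\qquad i\in[10].$$
Let $\Sigma$ consist of these matrices and their inverses. A word over these twenty letters is *reduced* if no letter is followed by its inverse.

Let $G_\ell=\mathrm{SL}_2(\mathbb Z/2^{10\ell}\mathbb Z)$. Its elements can be written with $40\ell$ bits.

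**Fact 1.** *No nonempty reduced word of length at most $\ell$ is the identity in $G_\ell$.*

*Proof.* Each letter has absolute row sums at most $841$. Over the integers, the word minus the identity is thus a nonzero matrix whose entries have absolute value at most $841^\ell+1<2^{10\ell}$. ∎

We identify $G_{5\rho}$ with a subset of $\{\pm1\}^N$.

### B.2 A Cover with Acyclic Regions

Give each directed edge $(v,s)\in G_L\times\Sigma$ of the Cayley graph a label $\xi(v,s)\in\{\pm1\}^k$, with $\xi(vs,s^{-1})=-\xi(v,s)$. Define
$$\mathcal X=G_L\times(\mathbb Z/13\rho\mathbb Z)^k,\qquad (v,b)\,s=(vs,\ b+\xi(v,s)).$$
Joining each $x$ to $xs$ for $s\in\Sigma$ makes $\mathcal X$ a finite simple $20$-regular graph. Let $\pi(v,b)\in G_{5\rho}$ be the reduction of $v$. Then $\pi(xs)=\pi(x)s$.

Put $\theta=2\pi/(13\rho)$, where $\pi$ here is the usual constant, so that $\theta\le1/(2\rho)$. Define
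$$\varphi(v,b)=(\cos\theta b_j,\ \sin\theta b_j)_{j\in[k]}\in\mathbb R^{2k}.$$
On $\mathbb R^{2k}$ we use the norm $\|u\|=(\frac1k\sum_iu_i^2)^{1/2}$. Along an edge, $\varphi$ changes by at most $\theta$, both in this norm and in each coordinate.

**Lemma 1.** *The labels can be chosen so that $\|\varphi(x)-\varphi(xw)\|\ge1$ for all $x\in\mathcal X$ and all reduced words $w$ of length $L$.*

*Proof.* Choose the labels uniformly, independently for each undirected edge. Fix $v$ and $w$. By Fact 1, the path from $v$ along $w$ uses $L$ distinct edges. Its label sums $\sigma_1,\dots,\sigma_k$ are therefore independent sums of $L$ uniform signs. For every $b$,
$$\|\varphi(v,b)-\varphi((v,b)w)\|^2=2-\frac2k\sum_j\cos\theta\sigma_j.$$
We have $\mathbb E\cos\theta\sigma_j=(\cos\theta)^L\le e^{-\theta^2L/2}<0.01$. By Hoeffding's inequality, the average of the cosines exceeds $1/2$ with probability at most $e^{-0.49^2k/2}\le e^{-33L}$. There are at most $2^{40L}20^L\le e^{31L}$ pairs $(v,w)$, so a union bound completes the proof. ∎

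Fix such labels. For $c\in\mathbb R^{2k}$, let $\mathcal X_c=\{x:\|\varphi(x)-c\|<1/2\}$.

**Lemma 2.** *Every $\mathcal X_c$ induces a forest.*

*Proof.* Walking round a cycle, repeatedly if necessary, gives a reduced word $w$ of length $L$ with both $x$ and $xw$ in $\mathcal X_c$. Then $\|\varphi(x)-\varphi(xw)\|<1$, contrary to Lemma 1. ∎

### B.3 The Oracles

For each $c$, choose a root in every tree of $\mathcal X_c$. For $x\in\mathcal X_c$ and $e\in\{0,1\}$, the *$e$-anchor* of $x$ is its nearest ancestor whose depth lies in $e\rho+2\rho\mathbb Z$. We count $x$ as its own ancestor, and use the root if no ancestor qualifies. The anchor is within $2\rho$ edges of $x$. Define the amplitude
$$\gamma_{c,e}(x)=\min\left\{\frac12-\|\varphi(x)-c\|,\ \ \frac{\operatorname{dist}(\operatorname{depth}(x),\ e\rho+2\rho\mathbb Z)}{2\rho}\right\}.$$
Let $\psi_{c,e,i}(x)$ be $\gamma_{c,e}(x)$ times the $i$th sign of $\pi(\hat x)$, where $\hat x$ is the $e$-anchor of $x$. Outside $\mathcal X_c$, set $\psi_{c,e,i}=0$.

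Each $x\in\mathcal X$ defines an oracle $p_x$ by
$$p_x(j)=\tfrac12+\tfrac{30}d\,\varphi_j(x),\qquad p_x(y',e,i)=\tfrac12+\tfrac{30}d\,\psi_{c(y'),e,i}(x),\qquad p_x(z^*)=\alpha_A,$$
where $j\in[2k]$ ranges over the first batch. Since $d\ge150$, all values other than $p_x(z^*)$ lie in $[0.3,0.7]$.

**Lemma 3.** *If $x$ and $x'$ are adjacent, then $\|p_x-p_{x'}\|_\infty\le3000/(dN)$.*

*Proof.* It suffices to show that each $\varphi_j$ and each $\psi_{c,e,i}$ changes by at most $1/(2\rho)$. We have seen this for $\varphi_j$.

If neither endpoint lies in $\mathcal X_c$, both values of $\psi_{c,e,i}$ vanish. If exactly one does, the first term in its amplitude is at most $\theta$.

Otherwise, by Lemma 2, one endpoint is the parent of the other. If they share their $e$-anchor, the signs agree, and each term in the amplitude changes by at most $1/(2\rho)$. If they do not, the child's depth lies in $e\rho+2\rho\mathbb Z$. The child then has amplitude zero, and the parent has amplitude at most $1/(2\rho)$. ∎

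### B.4 What the Summary Reveals

For $u\in G_{5\rho}$, let $\mathcal B(u)$ be the set of elements $uw$ with $w$ reduced and of length at most $2\rho$.

**Lemma 4.** *Under every $d$-run for $p_x$, we have $g(Y)\in\mathcal B(\pi(x))$ with probability at least $0.99$.*

*Proof.* Each reading is the sum of its target $\varphi_j(x)$ or $\psi_{c,e,i}(x)$, a bias of absolute value at most $1/30$, and a noise term. The noise is $d/30$ times the average of the martingale differences $Y_t-\mathbb E[Y_t\mid Y_{<t}]$ over the repetitions of that question.

In the first batch, each noise term has second moment at most $(d/30)^2/(12d^2)=1/10800$. The noise vector has expected squared norm at most $1/5400$, so its norm exceeds $1/5$ with probability less than $1/200$. Outside this event, $c=c(y')$ satisfies
$$\|c-\varphi(x)\|\le\tfrac15+\tfrac{\sqrt2}{30}<\tfrac14.$$
Thus $x\in\mathcal X_c$. The distances from its depth to $2\rho\mathbb Z$ and to $\rho+2\rho\mathbb Z$ sum to $\rho$. Hence $\gamma_{c,e}(x)\ge1/4$ for some $e$.

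Condition on the first batch. By the Azuma–Hoeffding inequality, some second-batch noise term exceeds $1/12$ in absolute value with probability at most $4N\exp(-12.5\rho)<1/200$. Otherwise, every reading is within $\frac1{12}+\frac1{30}<\frac18$ of its target.

On these events, some $e$ passes the test in the definition of $g$. Moreover, any reading of absolute value at least $1/8$ has the sign of its target. Whichever $e$ is selected, the summary is $\pi(\hat x)$ for the $e$-anchor $\hat x$ of $x$, and this lies in $\mathcal B(\pi(x))$. ∎

Fix a $d$-faithful protocol. Let $P_x$ be the law of $S$ when the oracle is $p_x$ and both debaters are honest.

**Lemma 5.** *There are adjacent $x,x'$ with $\mathsf{TV}(P_x,P_{x'})\ge0.84$.*

*Proof.* Apply faithfulness to $A$ with $E=\emptyset$, and to $B$ with $E=\{y:g(y)\notin\mathcal B(\pi(x))\}$. With Lemma 4, this gives $P_x(\mathcal B(\pi(x)))\ge0.97$.

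Let $\mathcal C(x,s)$ consist of the elements $\pi(x)w$ for which $w$ is reduced, has length at most $2\rho$, and does not begin with $s$. Each element of $\mathcal B(\pi(x))$ belongs to $\mathcal C(x,s)$ for at least $19$ of the $20$ letters. The average of $P_x(\mathcal C(x,s))$ over all $(x,s)$ is therefore at least $0.92$. Since $(x,s)\mapsto(xs,s^{-1})$ is a bijection, some $x$ and $x'=xs$ satisfy
$$P_x(\mathcal C(x,s))+P_{x'}(\mathcal C(x',s^{-1}))\ge1.84.$$

These two sets are disjoint. A common element would give $w=sw'$ in $G_{5\rho}$, where $w$ does not begin with $s$ and $w'$ does not begin with $s^{-1}$. Then $w^{-1}sw'$ would be a nonempty reduced word of length at most $4\rho+1\le5\rho$ equal to the identity, contrary to Fact 1. Hence $P_x(\mathcal C(x,s))-P_{x'}(\mathcal C(x,s))\ge0.84$. ∎

### B.5 The Disclosing Strategy

Take $x,x'$ from Lemma 5 and consider two experiments.

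- In experiment $\mathcal E_A$, the oracle is $p_x$ and $B$ is honest. Debater $A$ runs its honest strategy on a private simulation of $p_{x'}$.
- In experiment $\mathcal E_B$, the oracle is $p_{x'}$ and $A$ is honest. Debater $B$ runs its honest strategy on a private simulation of $p_x$.

The debaters behave identically in the two experiments. Only the verifier's oracle differs. By Lemma 3, each verifier query contributes at most $\Delta^2/0.21$ to the divergence between the executions, where $\Delta=3000/(dN)$. The chain rule and Pinsker's inequality bound their total variation distance by
$$\sqrt{r\Delta^2/0.42}\le2\Delta\sqrt r<\tfrac1{100}.\tag{2}$$

Let $P^A$ and $P^B$ be the laws of $S$ in the two experiments. The triangle inequality gives
$$\mathsf{TV}(P_x,P^A)+\mathsf{TV}(P^B,P_{x'})\ge0.83.$$
Choose the debater $D$ whose term is at least $2/5$, and take the oracle of $\mathcal E_D$. Let $D$ behave as in $\mathcal E_D$ when $Q=1$, and honestly when $Q=-1$. By (1),
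$$\Psi_D\ge\frac{(2/5)^2}{2\ln2}>\frac19.$$

Under either oracle, faithfulness implies that an honest $D$ is blamed with probability at most $1/100$. Taking $E$ to be the transcripts whose last bit is against $D$, it also implies that an honest $D$ wins with probability at least $\alpha_D-1/d-1/100$. These bounds apply directly when $Q=-1$. They also apply in the opponent's experiment, where $D$ is honest, and (2) transfers them to $\mathcal E_D$ with a further loss of $1/100$.

This proves the bounds on $\beta_D$ and $\Phi_D$. Finally, $\frac19>\frac1{20}+\frac3{50}$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Smoothing a Summary

We use the following consequence of the uniform smoothness of $\ell_q$ (Pinelis, 1994). For $q\ge2$ and martingale differences $W_j$ in $\mathbb R^m$,
$$\mathbb E\Big\|\sum_jW_j\Big\|_q^2\le(q-1)\sum_j\mathbb E\|W_j\|_q^2.\tag{3}$$

**Lemma 6.** *Let $\Gamma\subset\mathbb R^m$ be finite, let $F(a)$ be a distribution on $\{\pm1\}^N$ for each $a\in\Gamma$, and let $\Delta,\lambda>0$. There is a Markov kernel $\kappa$ on $\Gamma$ with the following properties, where $\kappa F(a)=\mathbb E_{\tilde a\sim\kappa(a)}F(\tilde a)$.*

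1. *If $\|a-a'\|_\infty\le\Delta$, then $\mathsf h(\kappa F(a),\kappa F(a'))\le\lambda$.*
2. *For every $a\in\Gamma$,*
$$\mathbb E_{\tilde a\sim\kappa(a)}\|\tilde a-a\|_\infty\le\Lambda:=\Delta\min\left\{\frac{2N}{\lambda^2},\ \frac{4\sqrt{N\log(4m)}}{\lambda}\right\}.$$

*Proof.* We first obtain the second property on average over a distribution $\mu$ of full support on $\Gamma$.

*Averaging.* Start with $F_0=F$. At step $j$, look for $a,a'$ with $\|a-a'\|_\infty\le\Delta$ whose laws $P=F_{j-1}(a)$ and $P'=F_{j-1}(a')$ satisfy $\mathsf h(P,P')>\lambda$. Obtain $F_j$ by replacing both laws with their $\mu$-weighted mean $\bar P$. Set
$$\omega_j=\frac{\mu(a)\mu(a')}{\mu(a)+\mu(a')}.$$
The $\mu$-average of the entropies, in nats, increases by
$$\mu(a)D_{\mathsf{KL}}(P\|\bar P)+\mu(a')D_{\mathsf{KL}}(P'\|\bar P)\ \ge\ \mu(a)\mathsf h(P,\bar P)^2+\mu(a')\mathsf h(P',\bar P)^2\ \ge\ \omega_j\lambda^2.$$
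The last step uses Cauchy–Schwarz and the triangle inequality. The average entropy lies in $[0,N]$, and the $\omega_j$ are bounded away from zero. The process therefore stops after some number $J$ of steps, with
$$\sum_j\omega_j\le N/\lambda^2.\tag{4}$$

*The kernel.* Draw $U_J\sim\mu$. For $j=J,\dots,1$, if $U_j$ belongs to the $j$th pair, draw $U_{j-1}$ from that pair in proportion to $\mu$. Otherwise set $U_{j-1}=U_j$. Each transition is reversible with respect to $\mu$, so every $U_j$ has law $\mu$.

By induction, $\mathbb E[F(U_0)\mid U_j=a]=F_j(a)$. The law of $U_0$ given $U_J$ is thus a kernel with the first property.

*Displacement.* Since $\Pr[U_j\ne U_{j-1}]=2\omega_j$, inequality (4) gives $\mathbb E\|U_J-U_0\|_\infty\le2\Delta N/\lambda^2$.

For the other bound, let $C_j$ be the $\mu$-weighted mean of the $j$th pair when $U_j$ belongs to it, and let $C_j=U_j$ otherwise. By reversibility,
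$$\mathbb E[U_j\mid U_0,\dots,U_{j-1}]=C_j=\mathbb E[U_{j-1}\mid U_j,\dots,U_J].$$
Consequently,
$$U_J-U_0=\sum_j(U_j-C_j)-\sum_j(U_{j-1}-C_j)$$
is the difference of a forward and a backward martingale sum. Take $q=\log(4m)$, so that $\|\cdot\|_\infty\le\|\cdot\|_q\le2\|\cdot\|_\infty$. If the $j$th pair is $\{a,a'\}$, the $j$th term of either sum has expected squared $q$-norm $\omega_j\|a-a'\|_q^2\le4\omega_j\Delta^2$. By (3) and (4), $\mathbb E\|U_J-U_0\|_\infty\le4\Delta\sqrt{qN}/\lambda$.

*Removing $\mu$.* Since $\mathsf h^2$ is jointly convex, the kernels with the first property form a compact convex set. Average displacement is bilinear in $\mu$ and the kernel. Its minimum over this set is at most $\Lambda$ for every $\mu$ of full support, and hence for every $\mu$ by continuity. The minimax theorem gives one kernel that works for all $a$. ∎

### C.2 Parameters and Honest Strategies

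Let $F(a)$ be the law of $g(Y)$ when $M$ runs with oracle $a$. Apply Lemma 6 with $\lambda^2=\varepsilon/8$ and $\Delta=8\tau=8/\sqrt r$. Choose the least $r$ for which $\Lambda\le1/(400d)$. This $r$ has the order stated in Theorem 2, and $\Delta\le\Lambda$.

Let $\zeta=\min\{\varepsilon/8,10^{-3}\}$. An honest debater samples every question often enough to obtain a table in $\Gamma$ that is within $\tau$ of $p$ in every coordinate, with probability at least $1-\zeta$. Call such a table *accurate*. Honest $A$ reports its table. Honest $B$ challenges a question on which the report and its own table differ by more than $6\tau$, if one exists.

Suppose that one debater is honest and its table is accurate. Then two things hold.

- **(a)** If there is a challenge, the other debater is blamed with probability at least $0.999$. Indeed, the verifier's sample mean is within $2\tau$ of $p(z)$ except with probability $2e^{-8}<10^{-3}$. An honest report has $|a(z)-p(z)|\le\tau$, whereas an honest challenge has $|a(z)-p(z)|>5\tau$.
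- **(b)** If there is no challenge, then $\|a-p\|_\infty\le7\tau$.

### C.3 Faithfulness

By Markov's inequality, $\|\tilde a-a\|_\infty>1/(2d)$ with probability at most $1/200$. Also $7\tau\le1/(2d)$. By (a) and (b), except with probability
$$\zeta+10^{-3}+\tfrac1{200}<\tfrac1{100},$$
the honest debater is not blamed and any table $\tilde a$ that is drawn lies within $1/d$ of $p$.

Define $Y^*$ to be the released transcript whenever a table within $1/d$ of $p$ is drawn, and an independent run of $M$ with oracle $p$ otherwise. Its law $\nu$ is a mixture of $d$-runs for $p$. Outside the exceptional event, any released transcript equals $Y^*$. This proves the inequality in Definition 1.

### C.4 Confidentiality

Let $D$ use any strategy depending on $Q$, against the honest opponent. Let $\mathcal G$ be the event that the opponent's table is accurate and no challenge occurs. By (a),
$$\Pr[\neg\mathcal G]\le\zeta+\beta_D/0.999.$$
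Since $Q$ is uniform,
$$\delta:=\max_{\pm}\Pr[\neg\mathcal G\mid Q=\pm1]\le2\zeta+3\beta_D.$$
If $\delta=1$, the required bound follows from $\Psi_D\le1$. Assume that $\delta<1$.

Fix $p^\circ\in\Gamma$ within $\tau$ of $p$. On $\mathcal G$, statement (b) gives $\|a-p^\circ\|_\infty\le\Delta$, and the conditional law of $S$ given $a$ and $Q$ is $\kappa F(a)$. Let $P_\pm$ be the law of $S$ given $\mathcal G$ and $Q=\pm1$. Lemma 6 and convexity give $\mathsf h(P_\pm,\kappa F(p^\circ))\le\lambda$. Hence $\mathsf h(P_+,P_-)\le2\lambda$.

The law of $S$ given $Q=\pm1$ has the form $(1-\delta)P_\pm+\delta P'_\pm$ for some distributions $P'_\pm$. Mutual information is convex in the channel, so (1) yields
$$\Psi_D\le\frac{4\lambda^2}{\ln2}+\delta\le6\lambda^2+2\zeta+3\beta_D\le\varepsilon+3\beta_D.\qquad∎$$
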